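# A Dimension Threshold for the Offset in Beta Kernel Estimation of a Distribution Function

Claude

*Autonomous unpublished manuscript*

## Abstract

The beta kernel estimator (BTKE) of a cumulative distribution function (CDF) on $(0,1)$ is obtained from Chen's kernel by replacing the offset 1 in both shape parameters with the square of the bandwidth. The case for this change has been numerical. We ask whether it lowers the mean integrated squared error for every distribution. We consider product kernels on $(0,1)^d$, CDFs with two bounded continuous derivatives, and deterministic bandwidths with $b\to0$ and $nb\to\infty$. With a common bandwidth, the BTKE is asymptotically better than Chen's kernel for every such CDF if and only if $d\le3$. For bandwidths in fixed ratios, the exact condition is that their sum be at most three times the smallest. When this fails, every nonnegative offset, including Chen's, is optimal for some CDF. If each estimator uses its own asymptotically optimal bandwidth in each coordinate, Chen's kernel can win from $d=2$ on, but among exchangeable distributions only from $d=4$ on. In high dimension, the leading integrated squared bias of the BTKE can exceed that of Chen's kernel by a factor of order $d$. Finally, for bandwidths of order $n^{-2/3}$, we construct a data-driven estimator that matches, to second order, the best offset in any given compact interval.

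**Keywords:** Nonparametric estimation, Beta kernel, Offset, Mean integrated squared error, Copula.

## Introduction

Kernel smoothing of the empirical distribution function (EDF) goes back to Nadaraya (1), among others. When the support is bounded, the ordinary kernel estimator needs a correction near the endpoints. Boundary kernels (2) and asymmetric kernels (3-4) are two ways of providing one.

On the unit interval, the natural asymmetric kernel is the beta density with parameters $x/b+c$ and $(1-x)/b+c$, where $x$ is the design point and $b$ is the bandwidth. We call $c$ the *offset*. Chen (5) introduced the choice $c=1$ for density estimation. Mansouri, Rastin and Mombeni (6) found that it works badly for a CDF, and defined the BTKE by taking $c=b^2$. They derived the mean integrated squared error (MISE) of the BTKE, but relied on simulation to support the choice of offset. This suggests a question. Is the advantage over Chen's offset a feature of the distributions that were tried, or does it hold for all distributions?

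The closest earlier results concern univariate densities. Chen (5) showed that his second density estimator, whose offset is zero away from the endpoints, has no larger leading integrated squared bias than his first. This is the basis for preferring it (7). Igarashi and Kakizawa (8) studied the offset of gamma-type density estimators and singled out the value $1/4$. The univariate case of our comparison is Chen's inequality with the density in place of its derivative. Multivariate beta kernels have been studied for densities (9-11), and expansions for a related multivariate CDF estimator are given in (12). We know of no comparison of offsets, valid for all distributions, in more than one dimension.

In this paper, we show that the answer depends on the dimension. An exact identity expresses the effect of the offset through first derivatives of the CDF. In this identity, each coordinate favours the smaller offset, while each pair of coordinates can favour the larger one. The monotonicity of a CDF limits the effect of the pairs by just enough to cover three coordinates with a common bandwidth (Theorem 1). Densities lack this monotonicity, and Chen's inequality extends only to two coordinates (Corollary 2). We then treat bandwidths optimized in each coordinate (Theorem 2), the size of the loss in high dimension (Theorem 3), and the choice of the offset from the data (Theorem 4). All comparisons are asymptotic, for a fixed smooth distribution, and use the unweighted MISE.

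Throughout, $w(t)=t(1-t)$, $w_j=w(x_j)$ and $w_j'=1-2x_j$. We write $F_j$ and $F_{ij}$ for partial derivatives of $F$. Integrals, inner products and norms refer to Lebesgue measure on the unit cube or interval. Constants in $O(\cdot)$ may depend on $F$, $d$, the offsets and the bandwidth ratios, but not on $x$ or $n$.

## Materials and Methods

### Beta kernel estimators with a general offset

Let $X_1,\dots,X_n$ be independent vectors in $(0,1)^d$ with CDF $F$. Coordinate $j$ has bandwidth $b_j=\beta_jb$, where $\beta_1,\dots,\beta_d>0$ are fixed. Put $\bar\beta=\sum_j\beta_j$. We make two assumptions.

**Assumption 1.** The partial derivatives of $F$ of orders one and two are continuous and bounded on $(0,1)^d$.

**Assumption 2.** The sequence $b=b_n>0$ is deterministic, $b\to0$, and $nb\to\infty$.

Under Assumption 1, $F$ and the $F_j$ extend to Lipschitz functions on the closed cube, and the marginal densities are bounded.

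Let $\bar K_B(\cdot\,;\alpha_1,\alpha_2)$ be the survival function of the $\mathrm{Beta}(\alpha_1,\alpha_2)$ law. We read this law as the point mass at 0 if $\alpha_1\le0$, and at 1 if $\alpha_2\le0$. For real $c$ and small $b$, define

$$\hat F^{c}_{n,b}(x)=\frac1n\sum_{k=1}^n\prod_{j=1}^d\bar K_B\Big(X_{kj};\frac{x_j}{b_j}+c,\frac{1-x_j}{b_j}+c\Big).\tag{1}$$

Each factor lies in $[0,1]$ and is nondecreasing in $x_j$. Hence Eq. (1) defines a CDF once any missing mass is placed on the boundary.

We allow the offset to depend on $n$ and $j$, provided that it converges to $c$. Chen's kernel gives $\hat F^{chen}_{n,b}$, with $c=1$. The offsets $b_j^2$ give the BTKE $\hat F^B_{n,b}$, with $c=0$. For $d=1$ these are the two estimators compared in (6).

### Asymptotic properties

Define

$$L_cF=\sum_j\beta_j\Big(c\,w_j'F_j+\tfrac12w_jF_{jj}\Big),\qquad J(c)=\|L_cF\|^2,$$

$$V=\sum_jv_j\sqrt{\beta_j},\qquad v_j=\pi^{-1/2}\int\sqrt{w_j}\,F_j>0 .$$

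Let $T=T(x)$ have independent coordinates with the beta laws in Eq. (1).

**Lemma 1 (Bias).** Under Assumptions 1 and 2, $b^{-1}\mathrm{Bias}\{\hat F^c_{n,b}(x)\}$ is uniformly bounded and converges to $L_cF(x)$ at every interior point. It therefore converges in $L^2$.

**Proof.** We have $E\hat F^c_{n,b}(x)=EF(T)$. The parameters of $T_j$ are $x_j/b_j+O(1)$ and $(1-x_j)/b_j+O(1)$. The moment formulas for the beta law give, uniformly in $x$,

$$E(T_j-x_j)=O(b),\qquad E(T_j-x_j)^2=O(b),\qquad E(T_j-x_j)^4=O(b^2).$$

Since the gradient of $F$ is Lipschitz, the bias is $O(b)$.

At an interior point,

$$b_j^{-1}E(T_j-x_j)\to cw_j',\qquad b_j^{-1}E(T_j-x_j)^2\to w_j,$$

and the mixed second moments are $O(b^2)$ by independence. For every $\delta>0$, the remainder in the second-order Taylor expansion of $F$ at this point is at most $\delta|T-x|^2+C_{\delta,x}|T-x|^4$. Its expectation is thus $o(b)$, and the limit follows. ∎

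The next proof uses the minimum of two independent kernel variables, as in (4) and (6).

**Lemma 2 (Variance).** Under Assumptions 1 and 2,

$$n\int\mathrm{Var}\{\hat F^c_{n,b}(x)\}\,dx=\int F(1-F)-b^{1/2}V+o(b^{1/2}).$$

Moreover, the variances for any two convergent offsets differ by $O(b/n)$.

**Proof.** Let $T'$ be an independent copy of $T$, and let $\wedge$ be the coordinatewise minimum. Then

$$n\,\mathrm{Var}\{\hat F^c_{n,b}(x)\}=EF(T\wedge T')-\{EF(T)\}^2.\tag{2}$$

We have $T_j\wedge T_j'=\frac12(T_j+T_j')-\frac12|T_j-T_j'|$ and $E|T\wedge T'-x|^2=O(b)$. A first-order expansion turns Eq. (2) into

$$F(1-F)-\tfrac12\sum_jF_j\,E|T_j-T_j'|+O(b).$$

At an interior point, $b_j^{-1/2}(T_j-x_j)$ converges in law to $N(0,w_j)$, and its second moments are uniformly bounded. Hence $b_j^{-1/2}E|T_j-T_j'|\to2\sqrt{w_j/\pi}$ boundedly. Integration gives the first claim.

For the second claim, change the two beta parameters one at a time. Each change moves the law monotonically in the stochastic order and moves its mean by $O(b)$. So the vectors $T$ and $\tilde T$ for two offsets can be coupled with

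$$E|T-\tilde T|=O(b).\tag{3}$$

Since $F$ is Lipschitz, the right side of Eq. (2) changes by $O(b)$. ∎

The two lemmas give the following result at once.

**Proposition 1 (MISE).** Under Assumptions 1 and 2,

$$\mathrm{MISE}(\hat F^c_{n,b})=\frac1n\int F(1-F)-\frac{b^{1/2}}nV+b^2J(c)+o\Big(\frac{b^{1/2}}n+b^2\Big).\tag{4}$$

For two limiting offsets $c$ and $c'$,

$$\mathrm{MISE}(\hat F^c_{n,b})-\mathrm{MISE}(\hat F^{c'}_{n,b})=b^2\{J(c)-J(c')\}+o(b^2).\tag{5}$$

**Remark 1.** The first term of Eq. (4) is the MISE of the EDF. If $J(c)>0$, the best bandwidth of order $n^{-2/3}$ is $\{V/(4nJ(c))\}^{2/3}$, and the gain over the EDF is asymptotically

$$\tfrac34\{V^4/(4J(c))\}^{1/3}n^{-4/3}.$$

As $V$ does not depend on $c$, a smaller $J$ also wins when each estimator uses its own best $b$.

**Remark 2.** In (6), the bandwidth $b^s$ and offset $b^t$ were explored numerically. Every pair $s,t>0$ has limiting offset zero. These estimators therefore share the expansion in Eq. (4), with $b^s$ in place of $b$.

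### An identity for the effect of the offset

Put $DF=\sum_j\beta_jw_j'F_j$.

**Lemma 3 (Offset identity).** Let $F$ be any function with the smoothness in Assumption 1. Then

$$J(c)=J(\tfrac12)+(2c-1)H+(c-\tfrac12)^2\|DF\|^2,\tag{6}$$

where

$$4H=\sum_i\beta_i^2\int(w_i'^2+2w_i)F_i^2+\sum_{i\ne j}\beta_i\beta_j\int w_i\Big\{F_i^2\big|_{x_j=0}+F_i^2\big|_{x_j=1}-2F_i^2\Big\}.\tag{7}$$

The second sum is over ordered pairs. In particular, $J(1)-J(0)=2H$.

**Proof.** We have $L_cF=L_{1/2}F+(c-\frac12)DF$ and $L_{1/2}F=\frac12\sum_i\beta_i\partial_i(w_iF_i)$. So Eq. (6) holds with

$$H=\langle L_{1/2}F,DF\rangle=\tfrac12\sum_{i,j}\beta_i\beta_j\int\partial_i(w_iF_i)\,w_j'F_j .$$

For $i=j$, we use $w(0)=w(1)=0$ and $(ww')'=w'^2-2w$ to get

$$\int\partial_i(w_iF_i)\,w_i'F_i=\int w_i'^2F_i^2+\tfrac12\int w_iw_i'\,\partial_i(F_i^2)=\tfrac12\int(w_i'^2+2w_i)F_i^2 .$$

For $i\ne j$, integration by parts in $x_i$ gives

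$$\int\partial_i(w_iF_i)\,w_j'F_j=-\int w_iw_j'F_iF_{ij}=-\tfrac12\int w_iw_j'\,\partial_j(F_i^2).$$

Now apply $-\int_0^1(1-2t)h'(t)\,dt=h(0)+h(1)-2\int_0^1h$ in the variable $x_j$, with $h=F_i^2$. Summing over $i$ and $j$ gives Eq. (7). ∎

If $DF=0$, then $F$ is constant along the curves $x_j(t)=\frac12+(x_j-\frac12)e^{-2\beta_jt}$. All these curves converge to the centre of the cube, so $F$ is constant. Hence $\|DF\|>0$ for a CDF, and $J$ has the unique minimizer

$$c^*=\frac12-\frac{H}{\|DF\|^2}.\tag{8}$$

We call $c^*$ the *optimal offset*. Although $J$ involves second derivatives of $F$, $c^*$ does not.

## Results and Discussion

### The dimension threshold

**Theorem 1.** Let Assumption 2 hold.

(a) Suppose that $\bar\beta\le3\min_j\beta_j$. For every CDF satisfying Assumption 1,

$$J(1)-J(0)\ge\frac{\|DF\|^2}{2d}>0,\qquad c^*\le\frac12-\frac1{4d},$$

and $\mathrm{MISE}(\hat F^B_{n,b})<\mathrm{MISE}(\hat F^{chen}_{n,b})$ for all large $n$.

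(b) Suppose that $\bar\beta>3\min_j\beta_j$. For every $c_0\ge0$ there is a CDF, infinitely differentiable on the closed cube, with $c^*=c_0$. For $c_0=1$, this CDF satisfies $\mathrm{MISE}(\hat F^{chen}_{n,b})<\mathrm{MISE}(\hat F^B_{n,b})$ for all large $n$.

With a common bandwidth, case (a) is $d\le3$ and case (b) is $d\ge4$.

**Proof.** (a) An increment of $F$ in $x_i$ is the probability of a box, and this box grows with $x_j$ for $j\ne i$. Therefore

$$0\le F_i\le F_i\big|_{x_j=1}.$$

The expression in braces in Eq. (7) is thus at least $-F_i^2$, and

$$4H\ge\sum_i\beta_i^2\|w_i'F_i\|^2+\sum_i\beta_i(3\beta_i-\bar\beta)\int w_iF_i^2 .$$

The second sum is nonnegative by hypothesis. The first is at least $\|DF\|^2/d$ by the Cauchy–Schwarz inequality. The claims follow from Lemma 3, Eq. (8) and Eq. (5).

(b) Here $d\ge2$. Relabel the coordinates so that $\beta_1$ is the smallest. Let

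$$G(t)=1-(1-t)^q,\qquad g=\|G\|^2=1-\frac2{q+1}+\frac1{2q+1}.\tag{9}$$

Since $g\to1$ as $q\to\infty$ and $3\beta_1<\bar\beta$, we can fix an integer $q$ such that

$$\theta:=2\beta_1-(\bar\beta-\beta_1)(2-1/g)<0 .$$

Let $\phi$ be a smooth density supported in $[-1,1]$. For small $\varepsilon$, let $\Phi_\varepsilon$ be the CDF with density $\phi_\varepsilon(t)=\varepsilon^{-1}\phi((t-\frac12)/\varepsilon)$. Take

$$F(x)=\Phi_\varepsilon(x_1)\prod_{j\ge2}G(x_j).\tag{10}$$

As $\varepsilon\to0$, the functions $F_j$ with $j\ge2$ stay bounded. So does $w_1'F_1$, because $|w'|\le2\varepsilon$ on the support of $\phi_\varepsilon$. Hence $\|DF\|$ stays bounded.

On the other hand, $e_\varepsilon=\int w\phi_\varepsilon^2\to\infty$. For $j\ge2$,

$$\int w_1F_1^2=e_\varepsilon g^{d-1},\qquad \int w_1F_1^2\big|_{x_j=1}=e_\varepsilon g^{d-2},\qquad F_1\big|_{x_j=0}=0 .$$

All other terms of Eq. (7) stay bounded, so

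$$4H=\beta_1\theta\,g^{d-1}e_\varepsilon+O(1)\to-\infty .\tag{11}$$

By Eq. (8), $c^*\to\infty$. Fix $\varepsilon$ with $c^*>c_0$.

The uniform CDF $\prod_jx_j$ has $J(0)=0$, and so has optimal offset 0. Along the segment of mixtures joining it to $F$, the optimal offset is continuous, because the denominator in Eq. (8) never vanishes. It therefore takes the value $c_0$. If $c^*=1$, then $J(1)<J(0)$, and Eq. (5) completes the proof. ∎

In one dimension the comparison is explicit.

**Corollary 1 (One dimension).** Let $d=1$, $\beta_1=1$ and $f=F'$. Under Assumptions 1 and 2,

$$\lim_{n\to\infty}\frac{\mathrm{MISE}(\hat F^{chen}_{n,b})-\mathrm{MISE}(\hat F^B_{n,b})}{b^2}=\int\big(\tfrac12-w\big)f^2\ge\frac1\pi,$$

$$c^*=\frac38-\frac{\int f^2}{8\int w'^2f^2}<\frac14 .$$

Neither $1/\pi$ nor $1/4$ can be improved.

**Proof.** Since $w'^2=1-4w$, Eq. (7) gives $4H=\int(1-2w)f^2=\frac12\int(1+w'^2)f^2$. Both formulas follow. We have $\int(\frac12-w)^{-1}=\pi$, so the Cauchy–Schwarz inequality gives the lower bound, with equality for $f=\{\pi(\frac12-w)\}^{-1}$. The upper bound holds because $w'^2<1$ on $(0,1)$. It is approached by densities concentrating at an endpoint. ∎

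Thus the preference found in (6) is correct for every distribution covered by the smoothness assumption of that paper. The leading difference does not come from the boundary region, since by Lemma 1 a strip of width $O(b)$ contributes only $O(b^3)$ to the integrated squared bias. Table 1 gives some exact values. All rows but the last are test distributions from (6).

**Table 1.** Integrated squared bias constants and optimal offsets for $d=1$.

| Distribution | Chen, $J(1)$ | BTKE, $J(0)$ | $c^*$ | $J(c^*)$ |
|---|---|---|---|---|
| U(0,1) | 1/3 | 0 | 0 | 0 |
| Beta(2,2) | 27/70 | 3/70 | −1/2 | 0 |
| Beta(2,4), Beta(4,2) | 145/231 | 95/693 | −2/13 | 5/39 |
| Beta(1,4) | 67/63 | 1/7 | 15/88 | 9/88 |

We do not know whether the bound $\frac12-\frac1{4d}$ on $c^*$ is sharp for $d=2,3$. The threshold itself is exact.

The identity also decides how far Chen's inequality for densities extends. The product versions of his two density estimators have expectation $Ef(T)$. The first has offset 1. The second has offset 0, except for bounded changes of the parameters within $2b_j$ of an endpoint. The proof of Lemma 1 uses only smoothness, and offsets that are bounded and converge at each interior point. So the two integrated squared biases are $b^2J(1)+o(b^2)$ and $b^2J(0)+o(b^2)$, with $f$ in place of $F$.

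**Corollary 2 (Densities).** The inequality $\|L_0f\|\le\|L_1f\|$ holds for every density $f$ with the smoothness in Assumption 1 if and only if $\bar\beta\le2\min_j\beta_j$. With a common bandwidth, this means $d\le2$.

**Proof.** Dropping the nonnegative terms on the faces in Eq. (7) gives

$$4H\ge2\sum_i\beta_i(2\beta_i-\bar\beta)\int w_if_i^2,$$

which proves sufficiency. If $2\beta_1<\bar\beta$, take $f=\phi_\varepsilon(x_1)\prod_{j\ge2}6w_j$. The terms on the faces vanish, and $\int w_1f_1^2$ has exact order $\varepsilon^{-3}$. Every other term is $O(\varepsilon^{-1})$. Hence

$$4H=2\beta_1(2\beta_1-\bar\beta)\int w_1f_1^2+O(\varepsilon^{-1})<0$$

for small $\varepsilon$. ∎

### Bandwidths optimized in each coordinate

Now take $b=n^{-2/3}$ and let $\beta=(\beta_1,\dots,\beta_d)$ vary. We show the dependence on $\beta$ in the notation. By Eq. (4), the coefficient of $n^{-4/3}$ in the MISE is

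$$R_c(\beta)=J_\beta(c)-V(\beta).$$

Say that *Chen's kernel wins after optimization* if $\inf_\beta R_1(\beta)<\inf_\beta R_0(\beta)$, where the infima are over $(0,\infty)^d$.

**Theorem 2.** Consider CDFs satisfying Assumption 1.

(a) Chen's kernel wins after optimization for some CDF if and only if $d\ge2$.

(b) It wins after optimization for some exchangeable CDF if and only if $d\ge4$.

**Proof.** (a) For $d=1$, Theorem 1(a) gives $R_0<R_1$ everywhere.

Let $d\ge2$, and fix $\beta^0$ with $\sum_j\beta_j^0>3\min_j\beta^0_j$. By Eq. (11), there is a smooth product CDF $F=\prod_jG_j(x_j)$ with $H_{\beta^0}(F)<0$. We perturb $F$ so that the best bandwidths for the BTKE become nearly proportional to $\beta^0$, while the first derivatives hardly change.

Let $\chi_j$ be a nonzero smooth function with compact support in $\{t\in(0,1):G_j'(t)>0\}$. For constants $a_j>0$, put

$$G_j^\eta(t)=G_j(t)+a_j\eta^{3/2}\chi_j(t)\sin(t/\eta),\qquad F^\eta=\prod_jG_j^\eta(x_j).$$

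For small $\eta$ this is a smooth CDF. As $\eta\to0$, $F^\eta$ and its gradient converge uniformly to $F$ and its gradient, whereas

$$(G_j^\eta)''(t)=-a_j\eta^{-1/2}\chi_j(t)\sin(t/\eta)+O(1).$$

By the Riemann–Lebesgue lemma, the coefficients of the quadratic form $\gamma\mapsto\eta J_\gamma(0)$ for $F^\eta$ converge to those of $\sum_jA_j\gamma_j^2$, where

$$A_j=\tfrac18a_j^2\|w\chi_j\|^2\prod_{l\ne j}\|G_l\|^2 .$$

Choose $a_j$ so that $4A_j=v_j(\beta^0_j)^{-3/2}$, with $v_j$ computed for $F$. Then, for $F^\eta$,

$$\eta^{-1/3}R_0(\eta^{2/3}\gamma)=\eta J_\gamma(0)-V(\gamma)\longrightarrow\sum_j\big(A_j\gamma_j^2-v_j\sqrt{\gamma_j}\big),$$

locally uniformly on $[0,\infty)^d$. The limit has the unique minimizer $\beta^0$. The limiting quadratic form is positive definite, so for small $\eta$ the left side has minimizers $\gamma^\eta$, and these stay bounded. Hence $\gamma^\eta\to\beta^0$.

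Since $H$ involves only first derivatives, $H_{\gamma^\eta}(F^\eta)\to H_{\beta^0}(F)<0$. By Lemma 3, $R_1<R_0$ at the minimizer $\eta^{2/3}\gamma^\eta$ of $R_0$ when $\eta$ is small.

(b) The function $R_c$ is convex in $\beta$. If $F$ is exchangeable, it is also symmetric, so its infimum may be taken over vectors with equal entries. For $d\le3$, Theorem 1(a) gives $R_0<R_1$ at all such vectors.

For $d\ge4$, take $\beta_j=1$ for all $j$. Let $F^{(i)}$ be the CDF in Eq. (10) with the concentrated coordinate moved to position $i$, and let $F^s=d^{-1}\sum_iF^{(i)}$. Then $F^s_i-d^{-1}F^{(i)}_i$ is bounded uniformly in $\varepsilon$. The nonnegative function $F_i^{(i)}$ has integral at most 1 over the cube and over each face $x_j=1$, $j\ne i$. Substitution in Eq. (7) gives

$$H(F^s)=d^{-1}H(F^{(1)})+O(1)\to-\infty .$$

Thus $J(1)<J(0)$ for $F^s$ when $\varepsilon$ is small. Since $J(0)>0$, the infimum of $R_0$ is attained at a positive vector with equal entries, and $R_1$ is strictly smaller there. ∎

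### The size of the loss in high dimension

The four-dimensional examples above have a very concentrated coordinate. In higher dimensions, ordinary distributions suffice. For independent coordinates with common CDF $G$ and $\beta_j=1$, Eq. (7) becomes

$$4H=d\,g^{d-2}\Big\{g\int(1-2w)G'^2-(d-1)(2g-1)\int wG'^2\Big\},\qquad g=\|G\|^2 .$$

For Beta(1,4) coordinates, the expression in braces is $\frac{3712}{2835}-\frac{38}{405}(d-1)$. So the BTKE is better for $d\le14$, and Chen's kernel is better for $d\ge15$. The next theorem shows that the loss of the BTKE can grow with the dimension, even when the margins are uniform.

**Theorem 3.** Let $\beta_j=1$ for all $j$. There is an absolute constant $a>0$ such that, for every sufficiently large $d$, some exchangeable copula satisfying Assumption 1 has

$$J(0)\ge a\,d\,J(1)>0 .$$

For this copula, the optimal second-order gain of Chen's kernel over the EDF is at least $(ad)^{1/3}$ times that of the BTKE.

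**Proof.** Write $\ell_cG=cw'G'+\frac12wG''$, and take $G$ and $g$ from Eq. (9). Integration by parts gives

$$\langle\ell_cG,G\rangle=(c-\tfrac12)(g-\tfrac12)-\tfrac12e,\qquad e=\int wG'^2=\frac q{2(2q+1)} .$$

The equation $g-\frac12=e$ reduces to $q^2-4q-1=0$. Choose $q=2+\sqrt5$. Then

$$\langle\ell_1G,G\rangle=0,\qquad\langle\ell_0G,G\rangle=-e,\qquad g>\tfrac12 .$$

Also $\ell_1G\ne0$, as its value at 0 is $q$. For $A=\prod_jG(x_j)$, expanding the squares gives

$$\|L_1A\|^2=d\,g^{d-1}\|\ell_1G\|^2,\qquad\|L_0A\|^2\ge d(d-1)e^2g^{d-2}.$$

It remains to make the margins uniform. Since $G'\le q<5$, the function $Q(t)=\{5t-G(t)\}/4$ is a CDF. Put

$$P=\prod_jQ(x_j),\qquad F=\tfrac15A+\tfrac45P .$$

Then $F$ is an exchangeable copula satisfying Assumption 1. Since $G(t)\ge t$, we have $Q(t)\le t$ and $\|Q\|^2\le\frac13$. Hence, for $c\in\{0,1\}$ and an absolute constant $C$,

$$\|L_cP\|\le Cd\,3^{-d/2}=o(g^{d/2})\qquad(d\to\infty).$$

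So $P$ is negligible, $J(1)>0$ for large $d$, and

$$\liminf_{d\to\infty}\frac{J(0)}{d\,J(1)}\ge\frac{e^2}{g\|\ell_1G\|^2}>0 .$$

The last statement follows from Remark 1. ∎

### Choosing the offset from the data

Theorem 1(b) shows that no fixed offset is best in general. However, Eq. (8) involves only first derivatives, so $c^*$ can be estimated without further smoothness. Selecting an index by minimizing a quadratic bias functional has a precedent in Naito (13), for semiparametric density estimators.

Divide $[0,1]$ into $m=\lceil n^{1/3}\rceil$ equal bins, and estimate $F_i$ by

$$\check F_i(x)=\frac mn\,\#\{k:\ X_{ki}\text{ lies in the bin of }x_i,\ \ X_{kj}\le x_j\text{ for all }j\ne i\}.$$

Fix $c_-<c_+$. Substitute the $\check F_i$ for the $F_i$ in $H$ and $DF$, and let $\hat c$ be the projection onto $[c_-,c_+]$ of the resulting value of Eq. (8). Set $\hat c=c_-$ if the denominator vanishes. Define

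$$\tilde F=\frac{c_+-\hat c}{c_+-c_-}\,\hat F^{c_-}_{n,b}+\frac{\hat c-c_-}{c_+-c_-}\,\hat F^{c_+}_{n,b}.$$

This is a mixture of two CDFs, so it is a CDF and can be used for simulation.

**Theorem 4.** Let Assumption 1 hold, and let $b$ be deterministic and of exact order $n^{-2/3}$. For every $d$ and every $\beta$,

$$\mathrm{MISE}(\tilde F)=\frac1n\int F(1-F)-\frac{b^{1/2}}nV+b^2\min_{c_-\le c\le c_+}J(c)+o(n^{-4/3}).$$

If $c_-<0$ and $c_+>1$, then $\tilde F$ is at least as good as both the BTKE and Chen's kernel to order $n^{-4/3}$, at the same bandwidths. It is strictly better than both unless $c^*\in\{0,1\}$.

**Proof.** Let $c^\circ$ be the projection of $c^*$ onto $[c_-,c_+]$. It minimizes $J$ on this interval.

The mean of $\check F_i(x)$ is the average of $F_i$ over a bin. So its bias is $O(1/m)$ and its variance is $O(m/n)$, uniformly on the closed cube. Both $H$ and $\|DF\|^2$ are bounded quadratic forms in $(F_1,\dots,F_d)$ for the $L^2$ norm over the cube and its faces. Since $\|DF\|>0$, Eq. (8) is Lipschitz in this norm near the true gradient. Since $\hat c$ is bounded, $|\hat c-c^\circ|$ is always at most a constant times the norm of the estimation error. Therefore

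$$E(\hat c-c^\circ)^2=O(n^{-2/3}).\tag{12}$$

Put $\Delta=(\hat F^{c_+}_{n,b}-\hat F^{c_-}_{n,b})/(c_+-c_-)$ and $\xi=\Delta-E\Delta$. By Lemma 1, $E\Delta=b\,DF+o(b)$ in $L^2$.

Let $\delta_j(u)$ be the difference of the two beta survival functions in coordinate $j$ at the design point $x$. The factors in Eq. (1) lie in $[0,1]$ and the marginal densities are bounded, so

$$n\,\mathrm{Var}\{\Delta(x)\}\le C\sum_j\sup_u|\delta_j(u)|\int_0^1|\delta_j(u)|\,du .$$

The integral is $O(b)$ by Eq. (3). The supremum is at most 1. It tends to zero at each interior point by Pólya's theorem, because the two laws have the same normal limit under the same normalization. Dominated convergence gives

$$E\|\xi\|^2=o(b/n).\tag{13}$$

Now write $\tilde F-F=U+W$, where

$$U=\hat F^{c_-}_{n,b}-F+(c^\circ-c_-)E\Delta,\qquad W=(\hat c-c^\circ)E\Delta+(\hat c-c_-)\xi .$$

The term $U$ has the variance of $\hat F^{c_-}_{n,b}$, and its mean is $bL_{c^\circ}F+o(b)$ in $L^2$. So $E\|U\|^2$ has the stated expansion, and in particular it is $O(1/n)$. By Eqs. (12) and (13),

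$$E\|W\|^2=O(b^2n^{-2/3})+o(b/n)=o(n^{-5/3}).$$

The Cauchy–Schwarz inequality gives $E\langle U,W\rangle=o(n^{-4/3})$, which proves the expansion. The last two statements follow because $J$ is a strictly convex quadratic with minimizer $c^*$. ∎
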